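# Optimal Estimation of the Number of Sources in PCA When It Is Proportional to the Number of Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis (PCA) needs the number $K$ of sources as an input. We determine how accurately $K$ can be estimated when it is proportional to the number $D$ of sensors. We assume $M$ snapshots with $D/M\to c\in(0,1)$, unknown steering vectors, white complex Gaussian noise of unknown variance, and signal eigenvalues whose signal-to-noise ratios (SNRs) lie in a known interval $[\theta,\Theta]$. Near any limiting signal spectrum, the minimax error has order $D^{h+o(1)}$, where $h<1$ is the harmonic measure of $[\theta,\Theta]$ in an explicit planar region. Hence the relative error vanishes at every fixed SNR. Exact counting is possible above an explicit threshold, and below it the error grows as a power of $D$. The lower bound comes from a total variation estimate for signal-plus-noise matrices of proportional rank, proved by coupling two singular value diffusions.

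## I. Introduction

The output of a sensor array is commonly modelled as a low-rank signal plus white noise, and subspace methods cannot start until the rank is chosen. Tran and Wang [1] derived a maximum-a-posteriori (MAP) rule for this choice from a prior that gives all sources one common variance. Their simulations showed an SNR below which the rule fails, and a loss of accuracy for unequal powers, which they left for future work.

These observations raise a question that does not depend on the rule: how accurately can sources of unequal powers be counted at a given SNR? We answer it for the PCA model when the sources occupy a positive fraction of the sensor space. Weak sources then interact, and their eigenvalues can merge with those of the noise.

### A. Related works

For fixed $K$, a source produces an outlying eigenvalue only above the Baik–Ben Arous–Péché (BBP) threshold [2], [3]. Enumeration methods built on random matrix theory target these outliers [4], [5]. Weaker sources leave a bounded amount of information [6], which Jung, Chung and Lee [7] use to estimate a fixed rank when the sources have equal strength. For proportional rank, the exact separation theorems [8], [9] give $K$ if the spectrum has a gap between noise and signal. They do not say what is possible once the gap closes.

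Kong and Valiant [10] estimate a whole spectrum from its moments. Thépaut and Verzelen [11] obtain minimax rates for Schatten norms and singular values in the additive model, with logarithmic gains over thresholding. Closest to our upper bound, Deitmar [12] estimates the Stieltjes transform of a population covariance at rate $D^{\varepsilon-1}$ on an explicit domain. He also gives numerical evidence that spectra which nearly agree on that domain are hard to distinguish. Such domains go back to Biane [13].

We borrow two further ideas. Pairing linear duality with a complex-analytic interpolation inequality is due to Polyanskiy, Suresh and Wu [14], [15]. Coupling two Dyson Brownian motions, and following their difference along characteristics, comes from work on universality [16], [17].

### B. Paper's contributions

Under the assumptions of Section II, Theorem 3 gives the local minimax exponent of the counting error. One estimator attains it without knowing the noise variance or the limiting spectrum. The lower bound applies to every estimator, and so to the MAP rule of every prior.

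The main step is Theorem 5. It concerns two bounded signal spectra, polynomially close in quadratic mean, whose noisy spectra have no gap. If their Stieltjes transforms agree to within $D^{-1-\varepsilon}$ on a slight enlargement of the observable domain, then the laws of the observed singular values are close in total variation. Neither the rank nor the SNR has to be small. To our knowledge, no such converse to spectral deconvolution was available.

The lower bound uses the fact that the steering vectors are unknown, so it does not apply to methods that exploit a calibrated array. We make no claim about the computational cost of the estimator.

### C. Paper's organization

Section II defines the model and the exponent, and Section III collects facts about the noisy spectrum. The main theorem is in Section IV, followed by an example in Section V and the conclusion in Section VI. The appendices prove the total variation estimate.

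## II. Signal model

### A. Factor model

We observe the $D\times M$ matrix
$$Y=X+\sigma Z, \tag{1}$$
where $X$ is deterministic and $Z$ has independent $\mathcal{CN}(0,1/M)$ entries. This is the model of [1] divided by $\sqrt M$, with $X=VA/\sqrt M$ for steering vectors $V$ and amplitudes $A$. The number of sources is $K=\operatorname{rank}X$. Steering vectors may be correlated and sources may overlap, as long as they remain linearly independent.

The *spectrum* $x=(x_1\le\dots\le x_D)$ lists the eigenvalues of $XX^*/\sigma^2$, and we identify it with its empirical measure. Fix $0<\theta<\Theta$. A spectrum is *admissible* if it lies in $\{0\}\cup[\theta,\Theta]$. Throughout, $\mu$ is a probability measure on this set with
$$\kappa:=1-\mu(\{0\})\in(0,1).$$

We let $D/M\to c\in(0,1)$. In formulas attached to a finite spectrum, $c$ stands for $D/M$. Constants $C$ do not depend on $D$, and $\mathbb C^+$ is the open upper half-plane.

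### B. Blind region and error exponent

For a compactly supported probability measure $\rho$ on $[0,\infty)$, put
$$f(w)=\int\frac{d\rho(y)}{w-y},\qquad \alpha_k(w)=\int\frac{y^k\,d\rho(y)}{|w-y|^2}\quad(k=0,1),$$
$$\beta=\sqrt{c^2|w|^2\alpha_0^2+c(1-c)\alpha_0},\qquad J=c\,\alpha_1+\beta, \tag{2}$$
with $J=\infty$ where $\alpha_0=\infty$. A subscript indicates the measure. Three properties follow from (2).

* **(P1)** $J$ vanishes at infinity and is continuous off the support. At measures with an atom at $0$, it is jointly lower semicontinuous in $w$, $c$ and the measure.
* **(P2)** $J(re^{i\phi})$ is even in $\phi$ and nonincreasing on $[0,\pi]$. It is strictly decreasing unless $\rho=\delta_0$.
* **(P3)** $J_\mu=1$ at only finitely many negative points, since $J_\mu$ is analytic on $(-\infty,0)$ with limits $0$ and $\infty$.

The *blind region* is $U=\{w:J_\mu(w)>1\}$, a bounded open set containing $0$. Define
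$$h=\Pr\{\text{planar Brownian motion from }0\text{ hits }[\theta,\Theta]\text{ before leaving }U\},\qquad \gamma=\min_{[0,\theta]}J_\mu .$$

Let $r_*$ be the first $r>0$ with $J_\mu(r)\le1$. By (P2), the circle $|w|=r_*$ avoids $U$. Hence the only positive point through which the path can leave $U$ is $r_*$, which it almost surely misses. It also follows that $h>0$ if and only if $\gamma>1$. We always have $h<1$, because the path can leave $U$ through the left half-plane.

## III. Spectrum of the noisy data

Let $\sigma=1$, and let $Z_t$ be a complex Brownian matrix with $Z_1=Z$. Denote the singular values of $X+Z_t$ by $s_1(t)\le\dots\le s_D(t)$, and put $\lambda_i=s_i^2$.

### A. Deterministic equivalent

Dozier and Silverstein [18] associate with $x$ and $t$ a probability measure $\nu_t$. For $z\in\mathbb C^+$, its transform $g_t(z)=\int(z-\lambda)^{-1}d\nu_t(\lambda)$ is the unique solution $g$, with $\operatorname{Im}g<0$ and $\operatorname{Im}(zg)\le0$, of
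$$g=(1-ctg)f_x(w),\qquad w=(1-ctg)\big(z-t(1-c)-ctzg\big). \tag{3}$$
Solving for $z$ gives
$$z_t(w)=w(1+ctf)^2+t(1-c)(1+ctf). \tag{4}$$
Substituting $f=\bar w\alpha_0-\alpha_1$, we obtain
$$\operatorname{Im}z_t(w)=\operatorname{Im}w\;(1-tJ)(1-tJ+2t\beta). \tag{5}$$

**Lemma 1.** *(a) The map $z_t$ sends $\Omega_t=\{w\in\mathbb C^+:tJ_x(w)<1\}$ conformally onto $\mathbb C^+$, with inverse (3). On $\Omega_t$,*
$$g_t(z_t)=\frac{f}{1+ctf},\qquad \partial_tz_t=2c\,z_t\,g_t(z_t)+1-c. \tag{6}$$
*(b) If $w$ is real and $tJ_x(w)<1$, then $1+ctf\ge1-tJ$, $\;\partial_wz_t=(1-tJ)(1-tJ+2t\beta)$, and $z_t(w)\notin\operatorname{supp}\nu_t$.*

*Proof.* For $z\in\mathbb C^+$, both factors of $w$ in (3) lie in $\mathbb C^+$, so $w\notin[0,\infty)$. By (5), neither $\operatorname{Im}w$ nor $1-tJ$ vanishes. Both are positive for large imaginary $z$, hence everywhere.

Conversely, let $w\in\Omega_t$. Then $z=z_t(w)\in\mathbb C^+$, and $g=f/(1+ctf)$ solves (3) with $\operatorname{Im}g<0$ and
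$$\operatorname{Im}(zg)=-\operatorname{Im}w\,\big[\alpha_1(1-ct\alpha_1)+ct|w|^2\alpha_0^2+t(1-c)\alpha_0\big]\le0 .$$
Uniqueness gives $g=g_t(z)$. Differentiating (4) completes (a).

In (b), the first claim follows from $f=w\alpha_0-\alpha_1$ and the second from (5). By (6), $g_t$ then extends analytically across $z_t(w)$, with real values on the axis. ∎

### B. Finite-size estimates

For $\zeta\in\mathbb C^+$, put
$$T_t(\zeta)=\sum_{i=1}^D\Big(\frac1{\zeta-s_i}+\frac1{\zeta+s_i}\Big),\qquad \bar T_t(\zeta)=2D\zeta\,g_t(\zeta^2).$$

**Lemma 2.** *Fix $a,R,t_0>0$, let $\|X\|^2\le R$, and put $\eta=(\log D)^{-a}$. With probability $1-O(D^{-10})$, for all $t\in[0,R]$:*

*(a) $\|Z_t\|\le3\sqrt R$, and $|T_t-\bar T_t|\le\eta^{-5}\log D$ on $\operatorname{Im}\zeta\ge\eta$;*

*(b) every $\lambda_i(t)$ is within $D^{-1/5}$ of $\{0\}\cup\operatorname{supp}\nu_t$;*

*(c) $\lambda_1(t)\ge1/C$ if $t\ge t_0$.*

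*Proof.* We use [19, Theorems 2.8 and 2.10]. Let $H$ be a $d\times d$ Gaussian Hermitian matrix with arbitrary mean and free model $H_{\rm free}$. Let $\mathsf s^2=\|\mathbb E(H-\mathbb EH)^2\|$, and let $\mathsf v^2$ be the norm of the covariance matrix of its entries. The expected resolvents of $H$ and $H_{\rm free}$ differ in norm by at most $\mathsf s^2\mathsf v^2(\operatorname{Im}\zeta)^{-5}$. With probability at least $1-e^{-y^2}$, the spectrum of $H$ is within $C(\sqrt{\mathsf{sv}}(\log d)^{3/4}+\mathsf vy)$ of that of $H_{\rm free}$.

For the Hermitian dilation of $X+Z_t$, we have $\mathsf s\le C$ and $\mathsf v\le CD^{-1/2}$. Its free model is the limit obtained by replacing $X$ with $X\otimes I_N$ and letting $N\to\infty$. By [18], its law is therefore the symmetrized square root of $\nu_t$ together with an atom at $0$. This gives (b) at each fixed $t$, and $|\mathbb ET_t-\bar T_t|\le C\eta^{-5}$.

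As a function of the underlying standard Gaussians, $T_t(\zeta)$ is $C\eta^{-2}$-Lipschitz. Gaussian concentration and a polynomial net in $\zeta$ give (a). The bound on $\|Z_t\|$ is standard.

For (c), a fixed unit vector $e$ satisfies $\|e^*(X+Z_t)\|\le2y$ with probability at most $(Cy)^{2M}$. A net of mesh $y/C$ has at most $(C/y)^{2D}$ points. Since $c<1$, the union bound is exponentially small for a small constant $y$.

Finally, take a union bound over a time grid of mesh $D^{-10}$. Between grid points, the free model moves by $O(D^{-5})$ in norm, and $Z_t$ moves by at most $D^{-4}$ outside an event of probability $O(D^{-10})$. ∎

## IV. Optimal estimation of the number of sources

**Theorem 3.** *(Minimax exponent) Consider (1) with $D/M\to c\in(0,1)$, and let $\mu$ be as in Section II.*

*(a) There is an estimator $\widehat K$, depending only on $Y,\theta,\Theta$, such that for every $\varepsilon>0$ and every sequence of admissible spectra converging to $\mu$,*
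$$\Pr\{|\widehat K-K|\le D^{h+\varepsilon}\}\to1 .$$

*(b) If $\gamma<1$, an estimator that depends on $\mu$ but not on $\sigma$ equals $K$ with probability tending to one along such sequences.*

*(c) If $\gamma>1$, then for every $\varepsilon\in(0,h)$ and every weak neighbourhood $\mathcal N$ of $\mu$,*
$$\liminf_{D\to\infty}\ \inf_{\widetilde K}\ \sup_X\ \Pr\{|\widetilde K-K|\ge D^{h-\varepsilon}\}\ge\tfrac12 .$$
*The supremum is over signals with admissible spectrum in $\mathcal N$. The estimator $\widetilde K$ may know $\sigma$ and $\mu$.*

Part (b) is essentially exact separation [8], [9]. We include a short proof that allows for unknown $\sigma$.

### A. The estimator

Let $T^{Y/\sqrt v}$ be the function $T$ formed from the singular values of $Y/\sqrt v$. Call a variance $v$ and an admissible spectrum $\hat x$ *feasible* if
$$\big|T^{Y/\sqrt v}(\zeta)-\bar T_1^{\hat x}(\zeta)\big|\le(\log D)^6\qquad\text{whenever }\operatorname{Im}\zeta\ge1/\log D .$$
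Choose a feasible pair $(\hat v,\hat x)$ with the largest variance, and let $\widehat K$ be the number of nonzero entries of $\hat x$. If there is no such pair, set $\widehat K=0$ and $\hat v=1$.

### B. Upper bound

*Proof of Theorem 3(a).* By scaling, take $\sigma=1$. It suffices to prove the bound for large $D$ along any sequence of outcomes in the events of Lemma 2, with $a=1$.

On these events the true pair is feasible, so $\hat v\ge1$. Also $\hat v\le C$. Indeed, every candidate $\nu_1$ has bounded support and mean at least $1$, while $\|Y\|^2/v\le C/v$; so feasibility fails at $\zeta=i$ for large $v$.

*1) Moving the excess variance into the signal.* Let $\widehat X$ have squared singular values $\hat v\hat x_i$. Treat it as fixed, and consider
$$\widehat X+\sqrt{\hat v-1}\,Z'+Z''$$
with fresh independent noise matrices. Apply Lemma 2 once with total variance $\hat v$, and once conditionally on $Z'$. This yields a realization $X^\circ=\widehat X+\sqrt{\hat v-1}\,Z'$, with $\|Z'\|\le3$, whose spectrum $x^\circ$ satisfies
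$$|\bar T_1^{x^\circ}-\bar T_1^{x}|\le(\log D)^C\qquad\text{on }\operatorname{Im}\zeta\ge C/\log D. \tag{7}$$

*2) The observable domain.* Put $\Delta=D(f_{x^\circ}-f_x)$ and $\Omega=\{w\notin\mathbb R:J_\mu(w)<1\}$. Let $w$ range over a compact subset of $\Omega\cap\mathbb C^+$, and put $z=z_1^x(w)$. By (5), $\operatorname{Im}z\ge1/C$.

By (7), the transforms $g_1(z)$ of the two spectra differ by at most $(\log D)^C/D$. By (3), the same is true of the points $w,w^\circ$ corresponding to $z$, and of the values $f_x(w),f_{x^\circ}(w^\circ)$. Since $f_{x^\circ}$ is Lipschitz away from the real axis,
$$|\Delta|\le(\log D)^C\qquad\text{on each compact subset of }\Omega. \tag{8}$$
In particular, $x^\circ\to\mu$ by analytic continuation.

It follows that $\hat v\to1$. Otherwise, along a subsequence, Lemma 2(c) would let us choose $Z'$ with $x_1^\circ\ge1/C$. That contradicts the atom of $\mu$ at $0$.

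By Weyl's inequality, exactly $D-\widehat K$ entries of $x^\circ$ are $o(1)$, and the others are within $o(1)$ of $[\theta,\Theta]$. Thus, for fixed $r\in(0,\theta)$ and large $D$,
$$K-\widehat K=\frac1{2\pi i}\oint_{|w|=r}\Delta(w)\,dw. \tag{9}$$

*3) Continuation to the origin.* We use standard potential theory [20, Chapters 3–4]. Let $\varphi$ be the upper semicontinuous regularization of
$$\limsup_{D\to\infty}\ \frac{\log^+|\Delta|}{\log D}.$$
Off $\{0\}\cup[\theta,\Theta]$, we have $|\Delta|\le CD$ locally. So $\varphi$ is subharmonic there, takes values in $[0,1]$, and extends subharmonically across $0$. By (8), it vanishes on $\Omega$.

By (P2) and (P3), all but finitely many points of $\partial U\setminus[\theta,\Theta]$ are endpoints of circular arcs in $\Omega$. An arc is non-thin at its endpoint, so $\varphi$ vanishes at these points too. The maximum principle in $U\setminus[\theta,\Theta]$ gives $\varphi(0)\le h$.

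Hence $\varphi<h+\varepsilon/2$ near $0$. By Hartogs' lemma, $|\Delta|\le D^{h+\varepsilon}$ on a small circle for large $D$. Now apply (9). ∎

### C. Exact counting

*Proof of Theorem 3(b).* Since $J_\mu$ is left-continuous at $\theta$, some $r\in(0,\theta)$ has $J_\mu(r)<1$. For large $D$, we then have $J_x\le1-1/C$ on a fixed interval around $r$.

By Lemma 1(b) and (4), the point $z_t(r)$ stays at distance at least $1/C$ from $\{0\}\cup\operatorname{supp}\nu_t$ for $t\in[0,1]$. By Lemma 2(b), no eigenvalue meets this continuous path. Exactly $K$ eigenvalues are above it at time $0$, and therefore also at time $1$.

Since $\hat v/\sigma^2\to1$ and $z_1^x(r)\to z_1^\mu(r)$, it suffices to count the eigenvalues of $YY^*/\hat v$ above $z_1^\mu(r)$. ∎

### D. Lower bound

*Proof of Theorem 3(c).* We construct two spectra of different ranks to which Theorem 5 in Appendix A applies. Put $\delta=\varepsilon/3$.

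*1) Duality.* Exhaust $U$ from inside. This gives a conjugation-invariant open set $O\supset[0,\theta]$ with $\bar O\subset U$, and a compact set $S\subset O\cap(\theta,\Theta)$, such that Brownian motion from $0$ hits $S$ before leaving $O$ with probability $h'>h-\delta$.

For $\psi$ holomorphic near $\bar O$, subharmonicity of $\log|\psi|$ gives
$$|\psi(0)|\le\|\psi\|_S^{h'}\,\|\psi\|_{\bar O}^{1-h'}\le D^{1-h'}\max\big(\|\psi\|_S,\ D^{-1}\|\psi\|_{\bar O}\big),$$
where the norms are suprema. By the Hahn–Banach and Riesz theorems, there are complex measures $m_1$ on $S$ and $m_2$ on $\bar O$, each of total variation at most $1$, with
$$D^{h'-1}\psi(0)=\int\psi\,dm_1+D^{-1}\int\psi\,dm_2 .$$

Take $\psi(y)=1/(w-y)$ for $w\notin\bar O$, and then $\psi=1$. Replace $m_1$ by its real part, and multiply by $kD^{-h'}$, where $k=\lfloor D^{h'-\delta}\rfloor$. Add a point mass of size $O(D^{-1-\delta})$ in $S$ to make the total mass exactly $k/D$.

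Next, average the resulting measure over dilations $y\mapsto\varrho y$, using a fixed smooth density for $\varrho$ concentrated near $1$. The term $1/w$ is unchanged by this averaging. Fix an open set $O_1$ with $\bar O\subset O_1\subset\bar O_1\subset U$. We obtain a smooth real function $q$, supported in $(\theta,\Theta)$, such that
$$\|q\|_{C^1}\le CD^{-\delta},\qquad \int q=\frac kD,\qquad \Big|D\!\int\frac{q(y)\,dy}{w-y}-\frac kw\Big|\le CD^{-\delta}\quad(w\notin O_1). \tag{10}$$

*2) Two spectra.* Choose a smooth, strictly positive probability density $p$ on $[\theta,\Theta]$ such that $\mu_1=(1-\kappa)\delta_0+\kappa p(y)\,dy$ is close to $\mu$. By (P1), we can arrange that $\mu_1$ is interior to $\mathcal N$ and that $J_{\mu_1}>1$ on $\bar O_1$.

Moreover, $J_{\mu_1}=\infty$ on $[\theta,\Theta]$. Hence there are $\tau<1$ and a compact neighbourhood $N$ of $\bar O_1\cup[0,\Theta]$ with $J_{\mu_1}>1/\tau$ on $N$.

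Put $K_0=\lfloor\kappa D\rfloor$. Divide the measure $K_0p(y)\,dy$ into $K_0$ consecutive pieces of unit mass. Let $x$ consist of their medians and $D-K_0$ zeros. Define $\tilde x$ in the same way from the positive density $K_0p+Dq$, whose mass is $K_0+k$.

Both spectra are admissible and converge to $\mu_1$. By (P1), $J_x$ and $J_{\tilde x}$ exceed $1/\tau$ on $N$ for large $D$. This gives condition (i) of Theorem 5.

In the increasing matching, $k$ points move from zero, and the other nonzero points move by $O(D^{-\delta})$. Thus
$$\sum_i(\sqrt{x_i}-\sqrt{\tilde x_i})^2\le CD^{1-\delta}.$$

As functions of accumulated mass, the two quantile maps have first derivative $O(D^{-1})$ and second derivative $O(D^{-2})$. For $w\notin N$, the midpoint rule for $1/(w-y)$ therefore has total error $O(1/D)$. With (10), this gives
$$D|f_{\tilde x}(w)-f_x(w)|\le CD^{-\delta}\qquad(w\notin N).$$
So conditions (ii) and (iii) hold with exponent $\delta/3$.

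*3) Testing.* Give both signals independent Haar singular vectors. The two laws of $Y$ are then bi-unitarily invariant. Their total variation distance equals that of the singular values, which tends to zero by Theorem 5.

The ranks differ by $k\ge2D^{h-\varepsilon}$ for large $D$. Hence the two probabilities of an error of at least $D^{h-\varepsilon}$ sum to at least $1-o(1)$. ∎

## V. Sources of nearly equal power

Let $\mu=(1-\kappa)\delta_0+\kappa\delta_\theta$, and allow any $\Theta>\theta$. Put
$$a(y)=\frac{1-\kappa}{y^2}+\frac\kappa{(1-y)^2},\qquad \theta_c=\min_{0<y<1}\Big\{\frac{c\kappa}{(1-y)^2}+\sqrt{c^2y^2a(y)^2+c(1-c)a(y)}\Big\}.$$
Substituting $w=\theta y$ in (2) gives $\gamma=\theta_c/\theta$, and Theorem 3 reads as follows.

**Corollary 4.** *Consider admissible spectra near this $\mu$, in the sense of Theorem 3. If $\theta>\theta_c$, then $K$ can be found exactly with probability tending to one. If $\theta<\theta_c$, the optimal error is $D^{h+o(1)}$ with $0<h<1$.*

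Since $a(y)>1$ and $ya(y)\ge1-\kappa$, the threshold $\theta_c$ exceeds the BBP value $\sqrt c$. For $\sqrt c<\theta<\theta_c$, each source alone would create an outlier, yet the sources cannot be counted exactly. For $\theta<\sqrt c$, no source alone would create an outlier, yet $\widehat K/K\to1$.

For orthogonal steering vectors and non-overlapping sources, $\theta$ is the SNR used in [1]. The ratios in its default simulation are $c=100/4096$ and $\kappa=0.05$. They give $\theta_c\approx-5.8$ dB, against $\sqrt c\approx-8.1$ dB.

## VI. Conclusion

For proportional rank and complex Gaussian noise, the difficulty of counting sources in PCA is governed by the blind region $U$. A break in this region between $0$ and $\theta$ permits exact counting. If the region contains $[0,\theta]$, the harmonic measure of the allowed source strengths is the exponent of the optimal error.

We have not treated real data, the ratio $c=1$, or the subpolynomial error at $\gamma=1$. Whether an explicit prior attains the exponent also remains open.

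## Appendix A: Indistinguishable spectra

**Theorem 5.** *(Total variation estimate) Let $D/M\to c\in(0,1)$ and $\sigma=1$. Fix $\Theta,r_0>0$, $\tau\in(0,1)$ and $\varepsilon\in(0,1]$. Suppose that the spectra $x,\tilde x\in[0,\Theta]^D$ of $X,\widetilde X$ satisfy:*

*(i) $J_x,J_{\tilde x}\ge1/\tau$ at all points within distance $r_0$ of $[0,\Theta]$;*

*(ii) $\sum_i(\sqrt{x_i}-\sqrt{\tilde x_i})^2\le D^{1-2\varepsilon}$;*

*(iii) $D|f_x(w)-f_{\tilde x}(w)|\le D^{-\varepsilon}$ wherever $J_x(w)\le1/\tau$.*

*Then, for large $D$, the laws of the singular values of $X+Z$ and $\widetilde X+Z$ are within $D^{-\varepsilon/2}$ in total variation.*

*Proof.* We couple the singular values so that their distance becomes $o(D^{-1/2})$. Transport along characteristics controls the slowly varying part of the difference, and eigenvalue repulsion damps the rest.

Fix $\tau<t_0<t_1<1$, and put $\eta=(\log D)^{-8}$.

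*1) Coupling.* Use the indices $I=\{\pm1,\dots,\pm D\}$, with $s_{-i}=-s_i$ and $B_{-i}=-B_i$. The singular values solve
$$ds_i=\frac{dB_i}{\sqrt{2M}}+\frac1{2M}\Big(\frac{M-D}{s_i}+\sum_{j\in I\setminus\{i\}}\frac1{s_i-s_j}\Big)dt, \tag{11}$$
where $B_1,\dots,B_D$ are independent standard Brownian motions [21]. This is a radial Dunkl equation. It has a unique strong solution from every ordered nonnegative initial point, and the coordinates are distinct and nonzero for $t>0$ [22].

Drive $s$ and $\tilde s$ by the same $B$. Put $u=\tilde s-s$ and $\|u\|^2=\sum_{i\in I}u_i^2$. Subtracting the two equations and discarding the nonpositive term with $M-D$, we get
$$\frac12\frac d{dt}\|u\|^2\le-\frac1{4M}\sum_{i\ne j}\frac{(u_i-u_j)^2}{(s_i-s_j)(\tilde s_i-\tilde s_j)}\le0. \tag{12}$$
Thus $\|u\|^2\le2D^{1-2\varepsilon}$ at all times.

Let $\mathcal G$ be the event that Lemma 2 holds for both processes, with a sufficiently large constant $a$. Then $\Pr(\mathcal G^c)=O(D^{-10})$.

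*2) Transport of the difference.* Apply Itô's formula to $T=\sum_{i\in I}(\zeta-s_i)^{-1}$ and symmetrize the interaction term. The Itô correction supplies exactly the missing diagonal of the double sum, so
$$dT=-\partial_\zeta\Big(\frac{T^2}{4M}+\frac{(1-c)T}{2\zeta}\Big)dt+\frac1{\sqrt{2M}}\sum_{i\in I}\frac{dB_i}{(\zeta-s_i)^2}.$$
Hence $F=\widetilde T-T$ satisfies
$$dF=-\partial_\zeta(bF)\,dt+d\mathcal M,\qquad b=\frac{T+\widetilde T}{4M}+\frac{1-c}{2\zeta}, \tag{13}$$
where $\mathcal M(\zeta)$ is a martingale. The mean value formula and Minkowski's inequality bound its quadratic variation, integrated against area $dA$:
$$\int_{\operatorname{Im}\zeta>\eta/2}\frac{d\langle\mathcal M,\overline{\mathcal M}\rangle}{dt}\,dA\le\frac{C\|u\|^2}{M\eta^4}\le CD^{-2\varepsilon}\eta^{-4}. \tag{14}$$

The field $b$ is the Cauchy transform of a positive measure, so $\operatorname{Im}b<0$ on $\mathbb C^+$. Run the flow $\dot\zeta_t=b_t(\zeta_t)$, stopping each trajectory when $\operatorname{Im}\zeta_t\le\eta/2$. The starting points that survive to time $t$ are mapped conformally onto $\{\operatorname{Im}\zeta>\eta/2\}$. By (13),
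$$d\Big(F_t(\zeta_t)\,\frac{\partial\zeta_t}{\partial\zeta_0}\Big)=\frac{\partial\zeta_t}{\partial\zeta_0}\,d\mathcal M(\zeta_t). \tag{15}$$

*3) Which starting points survive.* We claim that, on $\mathcal G$, almost every point surviving to a time $t\in[t_0,t_1]$ lies in
$$\mathcal A=\{\zeta_0\in\mathbb C^+:J_x(\zeta_0^2)\le1/\tau\}.$$

By reflection, assume $\operatorname{Re}\zeta_t>0$. Choose $w\in\Omega_t$ with $z_t(w)=\zeta_t^2$. By (6), the curve $\xi_r=\sqrt{z_r(w)}$, $0\le r\le t$, follows the field
$$\bar b_r=\frac{\bar T_r}{2M}+\frac{1-c}{2\zeta}.$$
It also ends at $\zeta_t$, and both curves stay above height $\eta/2$. There, Lemma 2 and the bound on $\|u\|$ give
$$|b-\bar b|\le\omega:=D^{-\varepsilon}(\log D)^C .$$

The Cauchy–Schwarz inequality gives
$$\frac{|b(\zeta)-b(\xi)|}{|\zeta-\xi|}\le\frac12\Big(\frac{|\operatorname{Im}b(\zeta)|}{\operatorname{Im}\zeta}+\frac{|\operatorname{Im}b(\xi)|}{\operatorname{Im}\xi}\Big).$$
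Consequently, the quantity
$$d_r=\frac{|\zeta_r-\xi_r|}{\sqrt{\operatorname{Im}\zeta_r\operatorname{Im}\xi_r}}$$
grows in reversed time at rate at most $C\omega\eta^{-1}(1+d_r)$. Since $d_t=0$, we get $d_0=o(1)$.

If $|\zeta_0|$ exceeds a large constant, the claim is immediate. Otherwise $\zeta_0^2=w+o(1)$, and $J_x(w)<1/t_0<1/\tau$. By (i), $w$ is at distance at least $r_0$ from $[0,\Theta]$, where $J_x$ is uniformly Lipschitz on bounded sets. The claim follows.

Now $F_0(\zeta)=2\zeta D(f_{\tilde x}-f_x)(\zeta^2)$, and $f_{\tilde x}-f_x$ has a double zero at infinity. Condition (iii) and the maximum principle give $\int_{\mathcal A}|F_0|^2dA\le CD^{-2\varepsilon}$. Put
$$\Phi_t^2=\int_{\operatorname{Im}\zeta>\eta/2}|F_t|^2\,dA .$$
On $\mathcal G$, a change of variables bounds $\Phi_t^2$ by the integral over $\mathcal A$ of the squared modulus of the stopped martingale (15). Apply Itô's isometry, and change variables again in the quadratic variation. By (14),
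$$\mathbb E[\Phi_t^2\mathbf 1_{\mathcal G}]\le CD^{-2\varepsilon}\eta^{-4}\qquad(t_0\le t\le t_1). \tag{16}$$

*4) Uniform closeness.* In this step and the next, we work on $\mathcal G$ with $t\in[t_0,t_1]$. All $|s_i|$ and $|\tilde s_i|$ lie in $[1/C,C]$.

Let $\mathcal H$ and $\widetilde{\mathcal H}$ be the convex hulls of the supports of $\nu_t$ and $\tilde\nu_t$. Each eigenvalue is within $D^{-1/5}$ of its hull. Some $|u_i|$ is at most $D^{-\varepsilon}$, so the distance between the hulls is polynomially small.

Put $r=\eta/C_1$, for a large constant $C_1$, and $\eta_1=r^{16}$. If $E$ is within $\eta_1$ of $\mathcal H$, Lemma 6 below and Lemma 2(a) give
$$\frac1D\sum_{j=1}^D\frac1{(\lambda_j-E)^2+\eta_1^2}\ge\frac1{2r^4}.$$
The terms with $|\lambda_j-E|>r$ contribute at most $r^{-2}$. So at least $D\eta_1^2$ eigenvalues lie within $r$ of $E$. The same holds for the second process.

Suppose that $\tilde\lambda_i-\lambda_i\ge6r$, and let $E$ be the midpoint of the two. It is within $\eta_1$ of one of the hulls. If this hull is $\mathcal H$, the eigenvalues $\lambda_j$ within $r$ of $E$ have $j>i$, so $\tilde\lambda_j-\lambda_j\ge2r$. The other cases are symmetric.

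This would force $\|u\|^2\ge D\eta_1^2r^2/C$, contrary to Step 1. Therefore
$$\max_i|u_i|\le\eta/2. \tag{17}$$

*5) Damping.* Put $p_{ij}=((s_i-s_j)^2+\eta^2)^{-1}$. By (17), the denominator in (12) is at most $2/p_{ij}$. Hence
$$\frac12\frac d{dt}\|u\|^2\le-\frac1{4M}\sum_iu_i^2\sum_jp_{ij}+\frac1{4M}\sum_iu_i\sum_jp_{ij}u_j. \tag{18}$$
For $i,j>0$ we have $|s_i-s_j|\le C|\lambda_i-\lambda_j|$. Lemmas 6 and 2 then give
$$\sum_jp_{ij}\ge D\eta^{-1/4}/C=D(\log D)^2/C .$$

For the last sum in (18), use the primitive of $F$,
$$L(\zeta)=\sum_{j\in I}\log\frac{\zeta-\tilde s_j}{\zeta-s_j}.$$
For $y\ge\eta$, the mean value property gives $|F(E+iy)|\le C\Phi_t/y$. We also have $|F(E+iy)|\le CD/y^2$. Integrate vertically, using the first bound for $y\le D^3$ and the second beyond, to obtain
$$|L(E+i\eta)|\le C(\Phi_t\log D+D^{-2}).$$
Expanding the logarithms with (17) gives
$$\sum_jp_{ij}u_j=\eta^{-1}\operatorname{Im}L(s_i+i\eta)+O(\eta^{-3}\|u\|^2).$$

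The remainder contributes at most $CD^{-1/2}\eta^{-3}\|u\|^3=o(1)\|u\|^2$ to (18). Thus
$$\frac d{dt}\|u\|\le-\frac{(\log D)^2}{C}\|u\|+\frac{C}{\eta\sqrt D}\big(\Phi_t\log D+D^{-2}\big).$$
Integrating from $t_0$ to $t_1$ and using (16), we get
$$\sqrt D\;\mathbb E\big[\|u(t_1)\|\mathbf 1_{\mathcal G}\big]\le CDe^{-(\log D)^2/C}+D^{-\varepsilon}(\log D)^C. \tag{19}$$

*6) The remaining noise.* Given $s(t_1)$, the vector $s(1)$ has the law of the singular values of $\operatorname{diag}(s_1(t_1),\dots,s_D(t_1))+\sqrt{1-t_1}\,Z$, with the diagonal matrix padded by zeros. The same holds for $\tilde s$.

The laws of these two Gaussian matrices are within $\sqrt{M/(1-t_1)}\,\|u(t_1)\|$ in total variation. Averaging, and using (19) and $\Pr(\mathcal G^c)=O(D^{-10})$, proves the theorem. ∎

## Appendix B: Thickness of the noisy spectrum

**Lemma 6.** *Let $x\in[0,\Theta]^D$ satisfy condition (i) of Theorem 5, and fix $t_0\in(\tau,1)$. For all sufficiently small $\eta$, uniformly in large $D$ and $t\in[t_0,1]$, every $E$ within $\eta$ of the convex hull of $\operatorname{supp}\nu_t$ satisfies*
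$$\int\frac{d\nu_t(\lambda)}{(\lambda-E)^2+\eta^2}\ge\eta^{-1/4}.$$

*Proof.* Suppose the inequality fails, and choose $w\in\Omega_t$ with $z_t(w)=E+i\eta$. By (i), $w$ is at distance at least $r_0$ from $[0,\Theta]$. By (4), it is bounded. In a neighbourhood of $w$ of fixed size, $f$ is bounded, $J$ and $z_t$ are Lipschitz, and $\alpha_0,\beta\ge1/C$.

By (6),
$$\frac{\alpha_0\operatorname{Im}w}{|1+ctf|^2}=|\operatorname{Im}g_t(E+i\eta)|<\eta^{3/4},$$
so $\operatorname{Im}w\le C\eta^{3/4}$. The last factor in (5) is at most $2$. Hence $1-tJ(w)\ge\eta^{1/4}/C$.

After enlarging $C$, the same lower bound holds on a real interval of radius $\eta^{1/4}/C$ around $\operatorname{Re}w$. By Lemma 1(b), $\partial_wz_t\ge\eta^{1/4}/C$ on this interval. Its image therefore contains an interval of radius $\eta^{1/2}/C$ around $z_t(\operatorname{Re}w)=E+O(\eta^{3/4})$. In particular, the image contains $[E-2\eta,E+2\eta]$.

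By (i), the real interval lies in $(\Theta,\infty)$ or in $(-\infty,0)$. We claim that $tJ<1$ on the whole half-line extending it away from $[0,\Theta]$.

On $(\Theta,\infty)$, this holds because $\alpha_1$, $\alpha_0$ and $w\alpha_0$ are decreasing. On the negative axis, suppose $tJ(-r)\ge1$ at a point farther from $0$. By (P2), the semicircle $|w|=r$ then avoids $\Omega_t$. It separates points of $\Omega_t$ near our interval from infinity, although $\Omega_t$ is connected by Lemma 1(a). This proves the claim.

By Lemma 1(b), the image of this half-line is a half-line that contains $[E-2\eta,E+2\eta]$ and avoids $\operatorname{supp}\nu_t$. So $E$ is at distance at least $2\eta$ from the convex hull, a contradiction. ∎
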